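# A divisibility criterion for the global convergence of balanced $k$-means

Claude

*Autonomous unpublished manuscript*

## Abstract

Luo and Mixon showed that the balanced $k$-means objective has no spurious local minimizers once it is averaged over the noise of a mixture model. We determine how much of this survives without averaging. For $k$ clusters in unit balls of $\mathbb R^d$, the answer depends on the prime factors of the cluster size $m=n/k$. If some prime factor is at most $\min\{k,d\}$, then every arrangement of the balls, however widely separated, admits data with a spurious local minimizer. Otherwise, for generic arrangements, these minimizers disappear beyond a finite separation, and the BalLOT algorithm recovers the clusters of generic data from every initialization. This separation is always at least $2m$, equals $2m$ when $k=2$, and is of order $m$ for random arrangements. The effect persists under random noise. For two uniformly sampled balls in fixed dimension $d\ge5$, the threshold is of order $n^{1/2}$ when $m$ is odd and $n^{(d-3)/2}$ when $m$ is even.

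## 1 Introduction

Balanced $k$-means asks for a partition of $x_1,\dots,x_n\in\mathbb R^d$ into $k$ clusters of size $m=n/k$ with the least within-cluster variance. Luo and Mixon [8] pose it as the minimization of
$$f(F,\mu):=\sum_{i\in[n]}\sum_{j\in[k]}F_{ij}\|x_i-\mu_j\|^2$$
over centroids $\mu\in\mathbb R^{d\times k}$ and nonnegative matrices $F$ with row sums $1/n$ and column sums $1/k$. The vertices of this polytope of couplings are the balanced assignments.

Their algorithm, **BalLOT**, minimizes over $F$ and $\mu$ in turn. It is the equal-size case of constrained $k$-means [4]. We assume that each assignment step returns a vertex, and that the algorithm runs until the assignment stops changing.

### 1.1 Existing guarantees

The finite-sample recovery guarantees in [8] require a good initialization. In exchange, a constant separation $\Delta$ between unit balls suffices. The global guarantee [8, Theorem 4] concerns the average objective: for any $\Delta>0$, every local minimizer of $\mathbb Ef$ is planted.

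The natural common strengthening would say that, for large enough $\Delta$, the objective $f$ itself has no spurious local minimizers, so that the initialization is irrelevant. We determine when this is true and how large $\Delta$ must be.

### 1.2 An arithmetic obstruction

Consider two clusters that lie far apart in a direction $e$. An assignment step sorts the data along the difference of the current centroids and cuts at the median. It can only fail if this difference is nearly perpendicular to $e$.

When $m$ is even, a partition can take exactly half of each planted cluster, and the two centers then cancel from the difference. (For $m=2$, this is the folklore example of a long, thin rectangle.) When $m$ is odd, at least one point is left over, and it contributes $\Delta/m$ in the direction $e$. For large $\Delta$, the noise cannot offset this, and the next step is correct.

For $k>2$ there are many more ways to mix clusters, and the mixing proportions typically vary with the centers. We show that every pattern that does not vary splits some cluster into $q$ equal parts, where $2\le q\le\min\{k,d\}$.

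### 1.3 Related work

Without the balance constraint, $k$-means can have spurious local minimizers at any separation. Qian, Zhang and Chen [10] describe their structure. Mena [9] shows that an entropic transport loss excludes certain configurations of this kind at the population level. Lederman et al. [6] prove that almost every partition is a fixed point of Lloyd's algorithm when the noise and the dimension are large relative to $n$. Our setting has finite samples, fixed dimension and small noise, and we know of no earlier divisibility criterion in it. Table 1 summarizes the thresholds.

| Noise | Clusters | Cluster size | Threshold for $\Delta$ | Reference |
|---|---|---|---|---|
| averaged out | any $k$ | any | $0$ | [8, Theorem 4] |
| worst case | any $k$, any centers | a prime factor $\le\min\{k,d\}$ | $\infty$ | Theorem 4 |
| worst case | any $k$, random centers | no such factor | $\Theta(m)$ | Theorem 5 |
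| worst case | $k=2$ | odd | $2m$ | Theorem 5 |
| uniform, $d\le4$ | $k=2$ | any | $\Theta(n^{(d-2)/4})$ | Theorem 6 |
| uniform, $d\ge5$ | $k=2$ | odd | $\Theta(n^{1/2})$ | Theorem 6 |
| uniform, $d\ge5$ | $k=2$ | even | $\Theta(n^{(d-3)/2})$ | Theorem 6 |

*Table 1: The separation at which spurious local minimizers disappear.*

We use the classical link between size-constrained assignments and power diagrams [1, 3], together with Whiteley's theorem on lifting pictures to polyhedral scenes [12]. The random case combines a first moment of Kac–Rice type [2] with the standard tools of second moments, Poissonization and exponential tilting.

### 1.4 Contributions and roadmap

Subsection 2.1 identifies the partitions at which BalLOT gets stuck. Subsection 2.2 gives the divisibility criterion (Theorem 4) and the separation it requires (Theorem 5). Subsection 2.3 treats random noise (Theorem 6). Section 3 contains the proofs, and Section 4 lists some open problems.

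## 2 Main results

Throughout, $k,d,m\ge2$. The planted centers are the distinct columns of $M=[\mu_1^\natural\cdots\mu_k^\natural]$, and $\operatorname{sep}(M)$ is the least distance between two of them. The data points are
$$x_i=\mu^\natural_{\sigma(i)}+v_i,\qquad i\in[n],$$
and each planted cluster $C_a^\natural:=\sigma^{-1}(a)$ has size $m$.

### 2.1 Traps

**Definition 1 (trap).** A balanced partition with centroids $\mu$ is *stable* if its coupling is the unique minimizer of $f(\cdot,\mu)$. A *trap* is a stable partition that is not a relabeling of the planted one.

As in [8], *generic* means outside a proper algebraic set.

**Proposition 2.** *A stable partition gives a strict local minimizer of $f$, and it remains stable under small perturbations of the data. If the data points are distinct, every local minimizer arises this way. For generic data, BalLOT reaches the planted clustering from every initialization if and only if there is no trap.*

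Appendix A has the proof. If $\|v_i\|\le1$ and $\operatorname{sep}(M)>4$, then all within-cluster distances are smaller than all between-cluster distances. The planted clustering is then the only global minimizer, so traps are spurious.

### 2.2 The deterministic ball model

**Definition 3 (critical separation).** Let $\rho^\star(M,m)$ be the infimum of all $\rho>0$ for which some data with $\max_i\|v_i\|\le\rho$ has a trap. The *critical separation* is
$$\Delta^\star(M,m):=\operatorname{sep}(M)/\rho^\star(M,m)\in[0,\infty].$$

To interpret this, dilate $M$ to have separation $\Delta$ and place the data in unit balls about the centers. If $\Delta>\Delta^\star$, no such data has a trap. If $\Delta<\Delta^\star$, a nonempty open set of such data does.

Call $m$ **rough** if it has no prime factor $p\le\min\{k,d\}$. In the plane, this means that $m$ is odd.

**Theorem 4.**

(a) *If $m$ is not rough, then $\Delta^\star(M,m)=\infty$ for every $M$.*

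(b) *If $m$ is rough, then $\Delta^\star(M,m)<\infty$ for generic $M$.*

Part (b) needs genericity, since it fails for an equilateral triangle with $m=5$ (Appendix B). Even when the critical separation is finite, it grows with the sample size.

**Theorem 5.**

(a) *For every $M$ and $m$, we have $\Delta^\star(M,m)\ge2m$.*

(b) *If $k=2$ and $m$ is odd, then $\Delta^\star(M,m)=2m$.*

(c) *Draw $M$ from any distribution with a density on $\mathbb R^{d\times k}$. For every $\varepsilon>0$, there is a constant $C$ such that $\mathbb P\{\Delta^\star(M,m)\le Cm\}\ge1-\varepsilon$ for every rough $m$.*

These two theorems are proved in Subsections 3.1–3.3.

### 2.3 The stochastic ball model

One might suspect that divisibility matters only for adversarial noise. In fact, it also changes the threshold for random noise. Put
$$\Delta_n:=\begin{cases}n^{(d-2)/4}&\text{if } d\le4,\\ n^{1/2}&\text{if } d\ge5\text{ and $m$ is odd},\\ n^{(d-3)/2}&\text{if } d\ge5\text{ and $m$ is even}.\end{cases}$$

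**Theorem 6.** *Take $k=2$ centers at distance $\Delta\ge2$, with independent noise vectors that are uniform on the unit ball. Fix $d$ and $L\ge3$.*

(a) *If $\Delta\ge L\Delta_n$, then a trap exists with probability at most $C/L+Ce^{-cn}$, where $c,C>0$ depend only on $d$.*

(b) *If $\Delta\le L\Delta_n$ and $n\ge n_0(d,L)$, then with probability at least $c(d,L)>0$, there is a trap that misclusters a fraction $\frac12-O(n^{-1/2})$ of the points.*

Thus the landscape is free of traps with probability tending to one exactly when $\Delta/\Delta_n\to\infty$. In particular, no fixed separation gives a high-probability version of [8, Theorem 4] for $f$, in any dimension $d\ge2$. The proof occupies Subsections 3.3 and 3.4.

## 3 Proofs

### 3.1 Proofs of Theorems 4(a) and 5(a)

Both constructions start from coincident centroids and then pull them apart.

**Lemma 7.** *Let $C_1,\dots,C_k$ be a balanced partition with centroids $\mu$, and let $S\subseteq[k]$. Suppose that*

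1. *the centroids $\mu_j$ with $j\in S$ coincide;*
2. *the points of $\bigcup_{j\in S}C_j$ lie in a hyperplane with unit normal $w$;*
3. *every optimal assignment to $\mu$ sends $C_j$ to $j$ for all $j\notin S$.*

*Translate the points of $C_j$ by $\varepsilon jw$ for each $j\in S$. For all small $\varepsilon>0$, the partition is then stable.*

*Proof.* There are finitely many assignments, so property 3 persists for small $\varepsilon$. For $j,j'\in S$, the squared distance from a point of $C_j$ to centroid $j'$ is $\varepsilon^2(j-j')^2$ plus a term independent of $j'$. Hence the given assignment is the unique optimum. ∎

*Proof of Theorem 4(a).* Let $p\le\min\{k,d\}$ be a prime dividing $m$, and start with noiseless data. Among the $p$-element sets $S\subseteq[k]$, choose one that minimizes
$$\operatorname{var}(S):=\sum_{a\in S}\|\mu_a^\natural-\bar\mu_S\|^2,\qquad \bar\mu_S:=\frac1p\sum_{a\in S}\mu_a^\natural .$$
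For $j\in S$, let $C_j$ contain $m/p$ points from each planted cluster in $S$. For $j\notin S$, let $C_j=C_j^\natural$. Property 1 holds with common centroid $\bar\mu_S$, and property 2 holds because $p\le d$.

By the Birkhoff–von Neumann theorem, it suffices to check property 3 for matchings between centers and centroids. A matching that sends the centers in $S'$ to the copies of $\bar\mu_S$ pays at least $\operatorname{var}(S')\ge\operatorname{var}(S)$ for them. Our assignment has total cost $\operatorname{var}(S)$ in the same units. So an optimal matching pays nothing at the other centroids, which is property 3.

Lemma 7 now gives traps with arbitrarily small noise. ∎

*Proof of Theorem 5(a).* By Theorem 4(a), we may assume that $m\ge3$ is odd. Put $\Delta=\operatorname{sep}(M)$. After relabeling and translating, $\mu_1^\natural=-\mu_2^\natural=\frac\Delta2e$ for a unit vector $e$.

Choose signs $s_i\in\{\pm1\}$ that sum to $1$ on $C_1^\natural$ and to $-1$ on $C_2^\natural$. Put $v_i=-s_i\frac{\Delta}{2m}e$ on these two clusters and $v_i=0$ elsewhere. Regroup the two clusters by sign, and keep the others. Both new clusters have size $m$ and centroid $0$, and they lie on a line.

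Their $2m$ points have norm at most $\frac\Delta2(1+\frac1m)\le\frac23\Delta$. By the parallelogram law, every other center has norm at least $\frac{\sqrt3}2\Delta$. Our assignment therefore sends the $2m$ shortest points to the origin and pays nothing else, which gives property 3. Lemma 7 with $S=\{1,2\}$ yields $\rho^\star\le\Delta/(2m)$. ∎

### 3.2 Proofs of Theorems 4(b) and 5(c)

Consider a trap $C_1,\dots,C_k$ with centroids $\mu$, for noise of norm at most $\rho$. Its *overlap matrix*
$$A_{aj}:=|C_a^\natural\cap C_j|/m$$
is doubly stochastic and is not a permutation matrix. Let $G\subseteq[k]\times[k]$ be its support, viewed as a bipartite graph between rows and columns. Each column of $\mu-MA$ has norm at most $\rho$. The centroids are distinct, since otherwise a swap would give a second optimal assignment.

Linear programming duality supplies affine functions $\ell_j$ with gradients $\mu_j$ such that $\ell_j(x_i)\ge\ell_{j'}(x_i)$ for all $i\in C_j$ and all $j'$. Applying this to a point of $C_a^\natural\cap C_j$ and a point of $C_a^\natural\cap C_{j'}$ gives
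$$|\ell_j(\mu_a^\natural)-\ell_{j'}(\mu_a^\natural)|\le\rho\|\mu_j-\mu_{j'}\|\qquad\text{whenever }(a,j),(a,j')\in G.\tag{1}$$

For $H\subseteq[k]\times[k]$, let $\operatorname{row}(H)$ and $\operatorname{col}(H)$ count the rows and columns that $H$ meets. The *lifting system* of $H$ is
$$\psi_j(\mu_a^\natural)=z_a,\qquad(a,j)\in H.$$
Its unknowns are an affine function $\psi_j$ on $\mathbb R^d$ for each such column and a number $z_a$ for each such row.

**Fact 8 (Whiteley [12]).** *For generic $M$, the equations of the lifting system of $H$ are linearly independent if and only if every nonempty $H'\subseteq H$ satisfies*
$$|H'|\le\operatorname{row}(H')+(d+1)(\operatorname{col}(H')-1).\tag{2}$$

Let $\mathcal Z_G$ be the space of matrices supported in $G$ with zero row and column sums. Suppose $E\mapsto ME$ is injective on $\mathcal Z_G$. Then $\|MB\|_F$ has a unique minimizer $B_G(M)$ among the real matrices $B$ supported in $G$ with unit row and column sums. It is determined by
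$$\langle MB_G(M),ME\rangle=0\qquad\forall\,E\in\mathcal Z_G,\tag{3}$$
so it is a rational function of $M$.

**Lemma 9.** *For generic $M$, there are $\rho_0,K>0$, independent of $m$, such that every trap with $\rho\le\rho_0$ satisfies the following.*

(i) *No two columns of $G$ have $d+1$ common neighbors.*

(ii) *The map $E\mapsto ME$ is injective on $\mathcal Z_G$.*

(iii) $\|A-B_G(M)\|_F\le K\rho$.

*Proof.* Call $H$ *flat* if $\operatorname{col}(H)\ge2$ and every solution of its lifting system has all $\psi_j$ equal. For flat $H$, there is $\rho_H>0$ such that all families of affine functions indexed by the columns of $H$ satisfy
$$\max_{(a,j),(a,j')\in H}|\psi_j(\mu_a^\natural)-\psi_{j'}(\mu_a^\natural)|\ \ge\ \rho_H\max_{j,j'}\|\nabla\psi_j-\nabla\psi_{j'}\|.$$
Indeed, both maxima are seminorms on a finite-dimensional space, and the second vanishes wherever the first does. Take $\rho_0\le1$ smaller than every $\rho_H$. Since the centroids are distinct, (1) shows that $G$ has no flat subgraph.

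Any $d+1$ generic centers are affinely independent. Two columns with $d+1$ common neighbors would thus give a flat subgraph, which proves (i).

A nonzero $E\in\mathcal Z_G$ with $ME=0$ is exactly a linear dependence in the lifting system of $G$. If one exists, then by Fact 8 there is an inclusion-minimal nonempty $H\subseteq G$ that violates (2). It meets at least two columns, since a single column gives equality in (2). Deleting one of its equations leaves an independent system, so its rank is at least
$$|H|-1\ge\operatorname{row}(H)+(d+1)(\operatorname{col}(H)-1).$$
Its solution space therefore has dimension at most $d+1$. The solutions with all $\psi_j$ equal already have this dimension, so $H$ is flat. This contradiction proves (ii).

Put $E=A-B_G(M)\in\mathcal Z_G$. Its column sums vanish, so $\langle\mu,ME\rangle=\sum_{a,j}E_{aj}\ell_j(\mu_a^\natural)$. Its row sums vanish too, so (1) bounds this by $O_M(\rho\|E\|_F)$. By (3),
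$$\|ME\|_F^2=\langle MA,ME\rangle=\langle\mu,ME\rangle+\langle MA-\mu,ME\rangle=O_M(\rho\|E\|_F).$$
There are finitely many graphs $G$, so (iii) follows from (ii). ∎

The entries of $A$ are multiples of $1/m$, and we will show that $B_G(M)$ stays away from such matrices. The delicate case is when $B_G$ does not depend on $M$.

**Lemma 10.** *In the setting of Lemma 9, suppose the rational function $B_G$ is constant. Then it has an entry $1/q$, where $q$ is an integer with $2\le q\le\min\{k,d\}$.*

*Proof.* Call the constant $B$. By continuity, (3) holds for every $M\in\mathbb R^{d\times k}$. Taking $M$ with a single nonzero row gives
$$BE^T+EB^T=0\qquad\forall\,E\in\mathcal Z_G.$$
Let $E$ alternate between $1$ and $-1$ along a cycle of $G$ that passes consecutively through column $j$, row $a$ and column $j'$. The $(a,a')$ entry of the identity then gives
$$B_{a'j}=B_{a'j'}\qquad\text{if $a'=a$ or if row $a'$ is off the cycle.}\tag{4}$$

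We claim that any two edges at a row $a$ lie on a common cycle. Take a component of $G-a$ that contains a neighbor of $a$. Since $A$ is doubly stochastic, its number of columns minus its number of rows equals the sum of $A_{aj}$ over its columns. This is an integer in $(0,1]$, so it equals $1$. The component thus contains every neighbor of $a$, which proves the claim.

By (4) and the row sums, we conclude that
$$B_{aj}=1/\deg a\qquad\forall\,(a,j)\in G.$$
Some row has degree at least two, so the claim also shows that $G$ has a cycle. Take a shortest one.

If its length is four, then (4), applied at both of its rows, shows that its two columns are equal in $B$. They have the same neighbors, and by Lemma 9(i) there are at most $d$ of these. Some neighbor $a$ therefore has $1/\deg a\ge1/d$. Also $2\le\deg a\le k$, so we may take $q=\deg a$.

Otherwise, let $a'',j,a,j'$ be consecutive vertices of the cycle. By (4), a row off the cycle that is adjacent to $j$ is also adjacent to $j'$, which would create a four-cycle. A shortest cycle has no chords, so the only neighbors of $j$ are $a$ and $a''$. Hence $1/\deg a+1/\deg a''=1$, and both degrees equal $2$. ∎

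*Proof of Theorems 4(b) and 5(c).* Let $\phi_1,\dots,\phi_N$ list the nonconstant entries of all the rational functions $B_G$. This list depends only on $k$ and $d$. Put
$$\eta_m(M):=\min\Big\{\frac1k,\ \min_{l\in[N]}\ \min_{h\in\{0,\dots,m\}}|m\phi_l(M)-h|\Big\}.$$
Let $m$ be rough and $M$ generic, and consider a trap with $\rho\le\rho_0$. Some entry of $m(A-B_G(M))$ has absolute value at least $\eta_m(M)$. For nonconstant $B_G$, this holds by definition. For constant $B_G$, it follows from Lemma 10, because $q\nmid m$. Lemma 9(iii) now gives
$$\rho^\star(M,m)\ge\min\Big\{\rho_0(M),\ \frac{\eta_m(M)}{K(M)\,m}\Big\}.\tag{5}$$
Since $\eta_m(M)>0$ outside a proper algebraic set, Theorem 4(b) follows.

Now let $M$ be random. A nonconstant rational function has nonzero gradient almost everywhere, so each $\phi_l(M)$ has a density. The set of $t$ with $\min_{0\le h\le m}|mt-h|\le\eta$ has Lebesgue measure at most $4\eta$. Hence
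$$\sup_m\mathbb P\{\eta_m(M)\le\eta\}\to0\qquad\text{as }\eta\to0.$$
The quantities $\operatorname{sep}(M)$, $K(M)$ and $1/\rho_0(M)$ are almost surely finite and do not depend on $m$. Thus (5) gives Theorem 5(c). ∎

### 3.3 Proofs of Theorems 5(b) and 6(a)

For the rest of this section, $k=2$ and $\mu_1^\natural=-\mu_2^\natural=\frac\Delta2e$. Encode a balanced partition by signs $s_i$ that sum to zero, and put
$$r:=\sum_{i\in C_1^\natural}s_i,\qquad W:=\sum_is_ix_i=r\Delta e+\sum_is_iv_i .$$
Then $r\equiv m\pmod 2$. The partition is stable exactly when $\langle x_i,W\rangle>\langle x_{i'},W\rangle$ whenever $s_i=1$ and $s_{i'}=-1$. Write $P_u$ for the orthogonal projection onto $u^\perp$.

Suppose that $\|v_i\|\le1$ for all $i$ and that $s$ is a trap. Put $u=W/\|W\|$ and $h=\Delta\langle u,e\rangle$. After negating $s$ if necessary, $h\ge0$. Since $s$ is not planted, there are $i\in C_2^\natural$ and $i'\in C_1^\natural$ with $s_i=1=-s_{i'}$. Stability gives $\langle v_i-v_{i'},u\rangle>h$. Together with $P_uW=0$, this shows that every trap satisfies
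$$\Delta|\langle u,e\rangle|<2,\qquad r\Delta P_ue=-\sum_ls_lP_uv_l.\tag{6}$$

*Proof of Theorem 5(b).* The pair above satisfies $\|P_u(v_i-v_{i'})\|\le y:=\sqrt{4-h^2}$. Since $m$ is odd, $|r|\ge1$, and (6) gives $\sqrt{\Delta^2-h^2}\le2m-2+y$. Therefore
$$\Delta^2\le4+(2m-2)^2+2(2m-2)y\le4m^2.$$
Theorem 5(a) provides the matching lower bound. ∎

We turn to uniform noise, which we write as $g_i$. Let $\Phi$ be the distribution function of one coordinate of $g_i$. Constants $c,C>0$ depend only on $d$ and may change from line to line. We use the following standard bounds.

**Fact 11 ([7, Theorem 5.14], [5]).** *A log-concave density on $\mathbb R^N$ with mean zero and identity covariance is at most $C_Ne^{-c_N\|y\|}$ at every $y$, and at least $c_N$ when $\|y\|\le1/9$.*

In particular, a log-concave density with covariance $\Sigma$ is at most $C_N(\det\Sigma)^{-1/2}$. Recall that linear images and independent sums preserve log-concavity.

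Let $\mathcal G$ be the event that
$$\frac{n}{2(d+2)}\le\sum_i\langle g_i,u\rangle^2\le\frac n2\qquad\text{for all unit vectors }u.$$
Since $\mathbb Eg_ig_i^T=I/(d+2)$, Hoeffding's inequality applied entrywise gives $\mathbb P(\mathcal G^c)\le Ce^{-cn}$. Finally, put
$$\Lambda:=\frac{n^{(d-3)/2}}{\Delta}+\frac{n^{(d-2)/2}}{\Delta^2}.$$

*Proof of Theorem 6(a).* Here $\Delta\ge3$, so (6) forces $|\langle u,e\rangle|\le2/3$, $\|P_ue\|\ge1/2$ and $\|W\|=\langle W,u\rangle\le2n$. We first show that
$$\mathbb P(\{\text{a trap exists}\}\cap\mathcal G)\le C\Lambda.\tag{7}$$

For a fixed unit vector $u$, put $t_i=\langle g_i,u\rangle$. Conditionally on $t$, the vectors $P_ug_i$ are independent and uniform on balls of radii $\sqrt{1-t_i^2}$ in $u^\perp$. If $\sum t_i^2\le n/2$, then Fact 11 bounds the conditional density of $\sum s_iP_ug_i$ at $-r\Delta P_ue$ by $Cn^{-(d-1)/2}e^{-c|r|\Delta/\sqrt n}$.

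Let $\mathcal T_{s,u}$ be the event that $s$ is the median split of the numbers $\langle x_i,u\rangle$. It depends only on $t$. Integrate over the value $W=\lambda u$ in polar coordinates. The Jacobian $\lambda^{d-1}$ is at most $(2n)^{d-1}$, and integrating out $\lambda$ leaves only the constraint $P_uW=0$. Thus
$$\mathbb P(\{s\text{ is a trap}\}\cap\mathcal G)\le Cn^{(d-1)/2}e^{-c|r|\Delta/\sqrt n}\int_{|\langle u,e\rangle|\le2/3}\mathbb P(\mathcal T_{s,u})\,du.$$

Sum this over all $s$ with a given $r$, where $|r|<m$. The events $\mathcal T_{s,u}$ are disjoint. Let $\Gamma_1$ be the gap below the $(m+r)/2$ largest $t_i$ in $C_1^\natural$, and let $\Gamma_2$ be the gap below the $(m-r)/2$ largest in $C_2^\natural$. One of the events occurs only if $\Delta\langle u,e\rangle$ lies in the interval $\Gamma_2-\Gamma_1$. The law of $t$ does not depend on $u$, and $\langle u,e\rangle$ has bounded density on $[-2/3,2/3]$ under surface measure. So the integrals sum to at most $C\,\mathbb E(|\Gamma_1|+|\Gamma_2|)/\Delta$.

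Each expected gap has the form
$$\int_{-1}^1\binom ml\Phi(t)^l(1-\Phi(t))^{m-l}\,dt,\qquad l=\frac{m\mp r}2.$$
For $|r|\le m/2$, this is at most $C/n$. Indeed, where $\Phi\in[\frac18,\frac78]$ we have $\Phi'\ge c$ and obtain a beta integral, and elsewhere the integrand is exponentially small. For $|r|>m/2$, we bound the gap by $2$ and extract a factor $C/n$ from $e^{-c|r|\Delta/\sqrt n}$ by halving $c$. The total is at most
$$\frac{Cn^{(d-3)/2}}\Delta\sum_{r\in\mathbb Z}e^{-c|r|\Delta/\sqrt n}\le C\Lambda.$$
This proves (7). If $d\le4$ or $m$ is even, then $\Lambda\le2/L$, and we are done.

Now let $m$ be odd. A trap has the form $s_i=\operatorname{sign}(\langle g_i,u\rangle-b_{\sigma(i)})$ for some $b_1,b_2$. Since $|r|\ge1$, (6) gives
$$\frac\Delta2\le\sum_{a=1}^2\ \sup_{u,b}\Big\|P_u\sum_{i\in C_a^\natural}\operatorname{sign}(\langle g_i,u\rangle-b)\,g_i\Big\|.$$
For fixed $(u,b)$, the inner sum has mean parallel to $u$. It therefore suffices to bound its uniform deviation from its mean.

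Write each coordinate $\xi$ of $g_i$ as $\int_0^1(\mathbf 1_{\xi>t}-\mathbf 1_{\xi<-t})\,dt$. This reduces the problem to counting points in intersections of two halfspaces. For a class of VC dimension $D$, the expected uniform deviation of such counts is $O(\sqrt{Dm})$ [11, Theorem 8.3.23]. By Markov's inequality, a trap exists with probability at most $C\sqrt n/\Delta$, which settles the remaining case. ∎

### 3.4 Proof of Theorem 6(b)

Constants may now depend on $L$ as well, and $n$ is large. We apply the second moment method to hyperplanes that nearly bisect both clusters.

**Candidate cuts.** Let $\Omega$ be a cap of diameter $1/10$ in the unit sphere of $e^\perp$. For $d=2$, let it be a single point of unit mass. Given
$$\theta=(\omega,b_1,b_2)\in\Theta:=\Omega\times[-n^{-1/2},n^{-1/2}]^2,$$
put $\tau=(b_2-b_1)/\Delta$, $u=\tau e+\sqrt{1-\tau^2}\,\omega$ and $\bar b=(b_1+b_2)/2$. These choices give
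$$\langle x_i,u\rangle-\bar b=\langle g_i,u\rangle-b_{\sigma(i)}.\tag{8}$$
Let $s_i$ be the sign of (8), and define
$$N_a:=\sum_{i\in C_a^\natural}s_i,\qquad V:=\sum_is_iP_ug_i,\qquad Q_u:=\{w\in u^\perp:\|w\|\le1,\ |\langle w,e\rangle|\le1/\Delta\}.$$
The volume of $Q_u$ is of order $1/\Delta$.

Let $\mathcal R$ be the set of integers $r\equiv m\pmod2$ with $|r|\le\max\{1,\sqrt n/\Delta\}$. Then $|\mathcal R|\asymp1+\sqrt n/\Delta$. Moreover, $|r|\Delta\le C\sqrt n$ on $\mathcal R$. For odd $m$, this uses $\Delta\le L\sqrt n$, and it is the only place where parity matters. For $r\in\mathcal R$, consider the event
$$\mathcal E(\theta,r):=\{N_1=r,\ N_2=-r,\ V+r\Delta P_ue\in Q_u\}.$$
Let $\mathcal E^*(\theta,r)$ require in addition that (8) exceed $8(d+2)/n$ in absolute value for every $i$.

On $\mathcal E^*(\theta,r)\cap\mathcal G$, we have $W=\lambda u+w$ with $w\in Q_u$ and
$$\lambda=\sum_i|\langle g_i,u\rangle-b_{\sigma(i)}|\ge\frac n{2(d+2)}-\sqrt n\ge\frac n{4(d+2)}.$$
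Since $|\langle x_i,w\rangle|\le3/2$, it follows that $s_i(\langle x_i,W\rangle-\lambda\bar b)\ge1/2$ for every $i$. So $s$ is a trap, and its misclustering rate is $\frac12-|r|/n$. It remains to show that $\mathbb P\{Z>0\}\ge c$, where
$$Z:=n^d\sum_{r\in\mathcal R}\int_\Theta\mathbf 1_{\mathcal E^*(\theta,r)}\,d\theta .$$
Put $\kappa:=n^{-(d+1)/2}/\Delta$, and note that $n^d|\Theta||\mathcal R|\kappa\asymp\Lambda$.

**First moment.** The additional requirement in $\mathcal E^*$ has probability at least $(1-C/n)^n\ge c$. Given it, the signs are independent with means $O(n^{-1/2})$. Since $|r|\le\sqrt n$, Stirling's formula gives $N_1=-N_2=r$ with conditional probability at least $c/n$.

Given the signs as well, the $g_i$ are independent and uniform on caps with axis $u$. The summands of $V$ are then centered and log-concave, with covariances between $cI$ and $I$. Split them into $J$ nearly equal blocks. By Fact 11, each block sum has density at least $c(n/J)^{-(d-1)/2}$ on the centered ball of radius $c_0\sqrt{n/J}$, with $c_0$ independent of $J$.

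Convolving, $V$ has density at least $c_Jn^{-(d-1)/2}$ on the centered ball of radius $\frac12c_0\sqrt{nJ}$. For a large constant $J$, this ball contains $Q_u-r\Delta P_ue$. Hence $\mathbb P(\mathcal E^*(\theta,r))\ge c\kappa$, and so $\mathbb EZ\ge c\Lambda$.

**Second moment.** We use the following estimate, proved below.

**Lemma 12.** *For $\theta\ne\theta'$, put $\alpha=\|\omega-\omega'\|$, $\beta=|b_1-b_1'|+|b_2-b_2'|$ and $\delta=\alpha+\beta$. Then for $r,r'\in\mathcal R$,*
$$\mathbb P(\mathcal E(\theta,r)\cap\mathcal E(\theta',r'))\le C\kappa\exp\Big(-c\,\frac{|r-r'|\Delta+n\beta}{\sqrt{1+n\delta}}\Big)\Big(e^{-cn\delta}+\frac{(1+n\alpha)^{-(d+1)/2}}\Delta\Big).$$

Fix $(\theta,r)$, and write $x=1+n\alpha$ and $y=n\beta$. Summing over $r'$ contributes a factor $C(1+\sqrt{x+y}/\Delta)$. The measure $n^2\,db_1'\,db_2'$ contributes at most $Cy\,dy$. Substituting $y=\xi\sqrt x$ and using $x+y\le x(1+\xi)$ shows that
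$$\int_0^\infty\Big(1+\frac{\sqrt{x+y}}\Delta\Big)e^{-cy/\sqrt{x+y}}\,y\,dy\le C\Big(x+\frac{x^{3/2}}\Delta\Big).$$
After these two steps, the bound is
$$C\kappa\big(e^{-cx}+\Delta^{-1}x^{-(d-1)/2}+\Delta^{-2}x^{-(d-2)/2}\big).$$

For $d=2$, this is at most $C\kappa$. For $d\ge3$, the measure $n^{d-2}d\omega'$ contributes at most $Cx^{d-3}dx$ on $[1,n]$, and the integral is at most $C\kappa(1+\Lambda)$. (For $d=3$, use $\Delta^{-1}\log n\le1+\Delta^{-2}\log^2n$.) Thus $\mathbb EZ^2\le C\Lambda(1+\Lambda)$.

The hypothesis $\Delta\le L\Delta_n$ gives $\Lambda\ge L^{-2}$. Therefore $\mathbb P\{Z>0\}\ge(\mathbb EZ)^2/\mathbb EZ^2\ge c$, which proves the theorem. ∎

*Proof of Lemma 12.* Primes denote quantities attached to $\theta'$. We have $\alpha/2\le\|u-u'\|\le\delta$. Write $u=\gamma\nu+\eta z$ and $u'=\gamma\nu-\eta z$, with $\nu,z$ orthonormal, $\gamma>0$ and $\eta=\|u-u'\|/2\le1/10$.

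*Step 1: Cells.* For cluster $a$, the signs of $\ell=\langle\cdot,u\rangle-b_a$ and $\ell'=\langle\cdot,u'\rangle-b_a'$ cut the unit ball into four convex cells. The two *bulk cells*, where the signs agree, each contain a ball of radius $1/4$. The two *wedges* make up the set $\{|\ell+\ell'|<|\ell-\ell'|\}$, which has volume at most $C\delta$.

Suppose $b_a'\ge b_a$, the other case being symmetric. On the ball of radius $1/4$ about $z/2$, we have $\ell-\ell'\ge\eta/2+|b_a-b_a'|$. The hyperplane $\ell+\ell'=0$ is parallel to $\nu^\perp$ and passes within $o(1)$ of $z/2$. Hence one wedge, which we call *large*, has volume at least $c(\alpha+|b_a-b_a'|)$ and contains a $(d-1)$-dimensional disc of radius $1/5$ parallel to $\nu^\perp$.

*Step 2: Tilting.* Replace the noise in each cluster by a uniform Poisson process with $m$ expected points. Let $\mathcal F$ be the event that both processes have exactly $m$ points and that $\mathcal E(\theta,r)\cap\mathcal E(\theta',r')$ holds. The probability in the lemma is at most $Cn\,\mathbb P(\mathcal F)$.

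Put $Y_0=\langle V-V',e\rangle$ and $Y_a=N_a-N_a'$. Rotational symmetry gives $\mathbb EY_0=0$, and $\Phi'\ge c$ near $0$ gives $|\mathbb EY_1|+|\mathbb EY_2|\ge cn\beta$. On $\mathcal F$, we have
$$Y_1=-Y_2=r-r',\qquad Y_0=-(r-r')\Delta+O(1),$$
where the last estimate uses $|r|\Delta\tau^2=O(1)$ and its primed version. Since $\Delta\ge2$, we can choose deterministic signs so that $Y:=(\pm2Y_0\pm Y_1\pm Y_2)/\sqrt{1+n\delta}$ satisfies
$$Y-\mathbb EY\ge cR-C\quad\text{on }\mathcal F,\qquad R:=\frac{|r-r'|\Delta+n\beta}{\sqrt{1+n\delta}}.$$

The variable $Y$ is the sum of a function $\psi$ over the Poisson points. This function is affine on each cell and bounded by $6/\sqrt{1+n\delta}$. On the bulk cells, it is bounded by $C\delta/\sqrt{1+n\delta}$. Integrating against the intensity gives $\int\psi^2\le C$, and so
$$\mathbb Ee^{Y-\mathbb EY}=\exp\int(e^\psi-1-\psi)\le C.$$
Let $\widetilde{\mathbb P}$ be the law with density proportional to $e^Y$. Then
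$$\mathbb P(\mathcal F)\le Ce^{-cR}\,\widetilde{\mathbb P}(\mathcal F).\tag{9}$$

Under $\widetilde{\mathbb P}$, the processes are Poisson with intensity multiplied by $e^\psi\in[e^{-6},e^6]$. The eight cell counts are independent. Given these counts, the points are independent, with log-concave densities comparable to the uniform densities on their cells.

*Step 3: The continuous constraints.* Condition on the counts. Let $h$ be the count in one fixed bulk cell, and let $j$ be the total count in the two large wedges.

A density comparable to the uniform density on a convex body has variance at least $cw^2$ in any direction in which the body has width $w$. To see this, shrink the body by the factor $1/4$ toward each of two extreme points in that direction. The two copies have mass at least $c$, and they are $w/2$ apart in that direction.

Consider the log-concave vector $U=(P_\nu(V+V'),P_\nu(V-V'))$ in $\nu^\perp\times\nu^\perp$. Put
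$$T:=P_\nu(P_u+P_{u'})=2(P_\nu-\eta^2zz^T),\qquad D:=P_\nu(P_u-P_{u'})=-2\gamma\eta\,z\nu^T.$$
A bulk point $g$ contributes $\pm(Tg,Dg)$ to $U$, and a wedge point contributes $\pm(Dg,Tg)$. We have $TD^T=0$, and $T\succeq I$ on $\nu^\perp$. By Step 1 and the variance bound,
$$\operatorname{Cov}U\succeq\begin{pmatrix}chI&0\\0&0\end{pmatrix}+\Sigma,$$
where $\Sigma\succeq0$ has lower right block at least $cjI$. Taking a Schur complement gives $\det\operatorname{Cov}U\ge c(hj)^{d-1}$.

The constraints on $V$ and $V'$ confine $U$ to a set of volume at most $C\Delta^{-2}$. For $h,j\ge1$, Fact 11 bounds their conditional probability by $C\Delta^{-2}(hj)^{-(d-1)/2}$. For $h\ge1$ and $j=0$, the constraint on $V$ alone gives the bound $C\Delta^{-1}h^{-(d-1)/2}$.

*Step 4: The counts.* Condition on the counts in the two wedges that are not large. On $\mathcal F$, the values of $m$, $N_a$ and $N_a'$ determine the other six counts. For every $\zeta\ge0$, a Poisson variable with mean $\lambda$ takes the value $l$ with probability at most
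$$C_\zeta(1+l)^\zeta(1+\lambda)^{-\zeta-1/2}.$$
This follows from Stirling's formula for $l\ge\lambda/2$ and from the Chernoff bound for $l<\lambda/2$.

Apply it with $\zeta=(d-1)/2$ to the count $h$, with $\zeta=0$ to the other three bulk cells, and with $\zeta=(d-1)/4$ to each large wedge. The events $j=0$ and $h=0$ have probabilities at most $e^{-cn\delta}$ and $e^{-cn}$, respectively. Together with Step 3, this gives
$$\widetilde{\mathbb P}(\mathcal F)\le Cn^{-(d+3)/2}\Big(\frac{e^{-cn\delta}}\Delta+\frac{(1+n\alpha)^{-(d+1)/2}}{\Delta^2}\Big)+e^{-cn}.$$
The last term can be absorbed because $\Delta$ is at most polynomial in $n$. Substituting into (9) and multiplying by $Cn$ proves the lemma. ∎

## 4 Discussion

Under the ball model, a good initialization lets BalLOT succeed at constant separation [8]. Dispensing with it requires a separation of at least $2n/k$ in the worst case, and is impossible unless $n/k$ is rough. Several questions remain.

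**More clusters under random noise.** Theorem 6 treats $k=2$, where only the prime $2$ matters. How does the threshold for larger $k$ depend on the small prime factors of $m$?

**The probability of a trap.** Theorem 6(b) keeps this probability away from zero. We have not shown that it tends to one when $\Delta=o(\Delta_n)$. Nor have we estimated how often a practical initialization falls into a trap.

**Explicit constants.** The constant in Theorem 5(c) depends on the law of the centers. It would be useful to know how it grows with $k$ and $d$ for Gaussian centers.

## Appendix A: Traps and local minimizers

*Proof of Proposition 2.* Suppose $(F,\mu)$ comes from a stable partition. Stability consists of finitely many strict inequalities, so it survives small changes to the data. For the same reason, $F$ remains uniquely optimal for all $\mu'$ near $\mu$. Then $f(F',\mu')\ge f(F,\mu')\ge f(F,\mu)$, with equality throughout only at $(F,\mu)$.

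For the converse, we begin as in the proof of [8, Theorem 4]. If $(F,\mu)$ is a local minimizer, then $F$ is optimal for $\mu$. For any optimal $F'$ and small $t\ge0$, the pair $((1-t)F+tF',\mu)$ is again a local minimizer, so $\mu$ is its matrix of centroids. By linearity, every optimal coupling has centroids $\mu$.

Suppose there are two optimal assignments. Their difference decomposes into cyclic exchanges, each of which replaces one point in every cluster it visits. No exchange lowers the cost, and their costs sum to zero, so each preserves optimality. But a single exchange moves a centroid when the data points are distinct. Hence the optimum is unique, and the partition is stable.

Finally, for generic data, the optimal assignment to the centroids of any balanced partition is unique [8, Theorem 14]. Each step of BalLOT after the first therefore lowers $f$ strictly or finds that the current partition is stable. There are finitely many partitions, so the algorithm ends at a stable one. Conversely, it never leaves a trap when started at that trap's centroids. ∎

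## Appendix B: Theorem 4(b) can fail for special centers

Let $k=3$, and take an equilateral triangle with $\langle\mu_a^\natural,\mu_{a'}^\natural\rangle=\mathbf 1_{a=a'}-\frac13$. The size $m=5$ is rough. Partition the noiseless data with overlap matrix
$$A=\frac15\begin{pmatrix}3&2&0\\2&1&2\\0&2&3\end{pmatrix}.$$
The centroids $\mu=MA$ are distinct, and $\langle\mu_a^\natural,\mu_j\rangle=A_{aj}-\frac13$. With $y=\frac1{10}(3,1,3)$, we have $A_{aj}\le y_a+y_j$, with equality on the support of $A$. By duality, our assignment $j(\cdot)$ maximizes $\sum_i\langle x_i,\mu_{\pi(i)}\rangle$ over balanced assignments $\pi$.

Now move each point a fraction $\varepsilon\in(0,1)$ of the way to its centroid. The centroids do not change. The score of $\pi$ becomes $1-\varepsilon$ times its old score plus $\varepsilon\sum_i\langle\mu_{j(i)},\mu_{\pi(i)}\rangle$. The last sum equals a constant minus $\frac12\sum_i\|\mu_{j(i)}-\mu_{\pi(i)}\|^2$, so only our assignment maximizes it. The partition is thus a trap for every such $\varepsilon$, and $\Delta^\star(M,5)=\infty$.
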